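# When is Enforcing the Nominal Active Constraints Good Enough in Real-Time Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In real-time optimization, enforcing the strictly active constraints of the nominal solution is expected to limit the optimality loss to $O(\eta^2)$, where $\eta$ is the size of the uncertainty. This paper compares that strategy, in the worst case over Lipschitz plant-model mismatch, with the best scheme that measures the plant constraints but not the plant cost. The Mangasarian-Fromovitz condition is assumed, and the plant optimum need not be unique. For $C^2$ data with independent active constraints, enforcement is shown to be best possible up to $O(\eta^2)$ and constant rescalings. Without independence, a complete classification is given for $C^3$ data with quadratic growth and a nonzero critical cone. Enforcement loses $\eta^2$, $\eta^{3/2}$ or $\eta$ according to whether a curvature index is positive, zero or negative, and it has the best order in exactly the first two cases. In the third case, the best order is $\eta^q$, where $q\in[3/2,2]$ is rational and is fixed by the second-order model. Strict complementarity then forces $q=3/2$, whereas marginally active constraints allow $q=5/3$ and $q=2$. Given a bound on the mismatch, a single scheme with no active-set logic reaches all these best orders.

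Keywords: Real-time optimization; constraint adaptation; degenerate nonlinear programs; strict active set; optimality loss.

## 1. INTRODUCTION

Process plants are operated with inputs computed from imperfect models. Real-time optimization (RTO) corrects these inputs on the basis of measurements. Constraint values are easier to obtain than cost gradients, and many schemes rely on them alone (Forbes and Marlin [1994], Chachuat et al. [2008]).

Deshpande et al. [2011] studied the loss of such schemes when the optimal active set changes. Their Theorem 7 assumes linear independence of the active constraint gradients (LICQ) and a unique optimum for each parametric variation $\eta$. It states that feasible inputs within $O(\eta)$ of the nominal solution lose only $O(\eta^2)$ if they keep its strictly active constraints active. Nonunique optima are left as an open question. The proof also infers an $O(\eta)$ displacement of the optimum from continuity, and Section 3.2 shows that the statement needs an additional hypothesis.

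Perturbation theory supplies such hypotheses. Under the Mangasarian-Fromovitz constraint qualification (MFCQ), the optimum moves by $O(\eta)$ if every multiplier satisfies the second-order sufficient condition (Robinson [1982]; see Shapiro [1988] for directional versions). Under quadratic growth alone it moves by $O(\sqrt\eta)$, and curvature can then enter the optimal cost at first order (Gauvin and Tolle [1977], Gauvin and Janin [1988], Bonnans and Shapiro [2000]). The $O(\eta^2)$ and $O(\eta^{3/2})$ upper bounds and the first-order loss in Theorem 9 below rest on these known mechanisms. That theory, however, describes the optimum of a *known* perturbed problem. It does not tell how small the loss can be made when only the constraints are measured, or whether enforcement achieves that loss.

This paper answers both questions under MFCQ, in the worst case over Lipschitz mismatch:

- The smallest achievable loss is determined, up to constant rescalings, by a quantity computed from the model. No uniqueness or second-order condition is needed (Theorem 7).
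- For $C^2$ data under LICQ, enforcement matches this loss up to $O(\eta^2)$ and constant rescalings, again without uniqueness (Theorem 8).
- For $C^3$ data with quadratic growth and a nonzero critical cone, both losses are classified without LICQ. *Enforcement has the best order if and only if no multiplier gives negative curvature on the critical cone* (Theorem 9, the main result).
- Whenever $O(\eta^2)$ is achievable, $N$ experiments give $O(\eta^{2-2^{-N}})$. No deterministic scheme guarantees a larger exponent on all such problems (Theorems 7 and 10).

Section 2 formulates the problem and states three lemmas. Section 3 analyzes the loss, Section 4 gives examples, and Section 5 concludes.

## 2. REAL-TIME OPTIMIZATION UNDER PLANT-MODEL MISMATCH

### 2.1 Problem Formulation and Optimality Conditions

The nominal problem is

$$\min_{u\in U}\ J(u)\quad\text{s.t.}\quad G_i(u)\le0,\quad i=1,\dots,n_G,\tag{1}$$

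with $U\subset\mathbb R^n$ compact. The following holds throughout.

**Assumption (A).** $J$ and $G$ are $C^1$ on $\mathbb R^n$. The set $\mathcal S^*$ of global solutions of (1) is nonempty and lies in the interior of $U$. MFCQ holds at every $\bar u\in\mathcal S^*$: some $d$ satisfies $\nabla G_i(\bar u)d<0$ for all $i$ active at $\bar u$.

Fix $u^*\in\mathcal S^*$, and translate so that $u^*=0$ and $J(0)=0$. Let $\mathcal A^*$ be its active set and $L(u,\lambda)=J(u)+\lambda^TG(u)$. By MFCQ, the multiplier set

$$\Lambda=\{\lambda\ge0:\ \nabla_uL(0,\lambda)=0,\ \lambda^TG(0)=0\}$$

is a nonempty polytope (Gauvin [1977]). Each $\lambda\in\Lambda$ has a *strict active set* $\mathcal I(\lambda)=\{i:\lambda_i>0\}$. *Strict complementarity* means that $\mathcal I(\lambda)=\mathcal A^*$ for some $\lambda\in\Lambda$.

The critical cone and, for $C^2$ data, the *curvature index* are

$$\begin{aligned}
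K&=\{d:\ \nabla J(0)d\le0,\ \nabla G_i(0)d\le0\ \ \forall i\in\mathcal A^*\},\\
\sigma&=\min\{d^T\nabla^2_{uu}L(0,\lambda)d:\ \lambda\in\Lambda,\ d\in K,\ |d|=1\},
\end{aligned}$$

with $\sigma=+\infty$ if $K=\{0\}$. Stationarity gives $\nabla G_i(0)d=0$ for $d\in K$ and $i\in\mathcal I(\lambda)$. *Quadratic growth* means that $J(u)\ge c|u|^2$ on the feasible set of (1).

Here $|\cdot|$ is the Euclidean norm and $t^+=\max(t,0)$. The letters $c,C$ denote positive constants that may change from line to line but depend neither on the plant nor on $\eta$. Estimates are meant for all sufficiently small $\eta>0$, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.2 Uncertainty Description

A *plant* $(a,b)$ has cost $J+a$ and feasible set

$$F_b=\{u\in U:\ G(u)+b(u)\le0\}.$$

It has *size* $\eta$ if $a$ and all $b_i$ are $\eta$-Lipschitz on $U$ and $|b_i|\le\eta$. A variation $\theta_0+\eta\xi$, $|\xi|=1$, in any $C^2$ parametric model gives a plant of size $C\eta$. The symbol $\tilde u$ denotes any optimum of the plant.

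A constant $b\equiv\varepsilon$ is called a *shift*, and we write $\varphi(\varepsilon)=\min_{F_\varepsilon}J$. The lemmas below are proved in Appendix A. The first is a uniform version of the exact penalty property that follows from MFCQ (cf. Robinson [1976]).

*Lemma 1.* (Restoration of feasibility). There are $\mu\ge1$ and $\eta_0>0$ with the following property. For every $b$ of size $\eta_0$ and every $u\in U$, some $u'\in F_b$ satisfies

$$J(u')+\eta_0|u'-u|\le P_b(u):=J(u)+\mu\max_i\,(G_i(u)+b_i(u))^+ .$$

The lemma remains true for larger $\mu$ and smaller $\eta_0$. It shows that the optimal cost of a plant of size $\eta\le\eta_0$ equals $\min_U(P_b+a)$. In particular, $\varphi$ is $\mu$-Lipschitz in the maximum norm. Since $P_0\ge0$, comparing $\tilde u$ with the point $0$ also gives

$$-\mu\eta\le J(\tilde u)\le P_0(\tilde u)\le C\eta.\tag{2}$$

*Definition 2.* (Enforcing input). Given $M>0$, an input $\hat u\in F_b$ is *enforcing* if $|\hat u|\le M\eta$ and, for some $\lambda\in\Lambda$,

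$$G_i(\hat u)+b_i(\hat u)=0\qquad\forall i\in\mathcal I(\lambda).$$

This covers the six strategies of Deshpande et al. [2011]. When there are several multipliers, the strict active set that can be held may depend on the plant.

*Lemma 3.* (Existence of enforcing inputs). For $C^2$ data, there is $M_0$ such that an enforcing input with $M=M_0$ exists for every $b$ of small size $\eta$.

We fix any $M\ge M_0$ and allow the constants to depend on it.

*Lemma 4.* (Location of plant optima). Let the data be $C^3$ and let quadratic growth hold. Then $P_0(u)\ge c|u|^2$ on $U$. Every optimum of a plant of size $\eta$ can be written as $\tilde u=d+w$, with $d\in K$, $|d|\le C\sqrt\eta$ and $|w|\le C\eta$. Moreover,

$$L(\tilde u,\lambda)\ge\tfrac12\sigma|d|^2-C\eta|d|-C\eta^2\qquad\forall\lambda\in\Lambda,\tag{3}$$

where the first term is read as zero if $K=\{0\}$.

### 2.3 Optimality Loss

*Definition 5.* (Losses). The loss of $u\in F_b$ is $\delta J(u)=(J+a)(u)-(J+a)(\tilde u)$. The *enforcement loss* $E(\eta)$ is the supremum of $\delta J(\hat u)$ over all plants of size $\eta$ and their enforcing inputs. The *smallest achievable loss* is

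$$R(\eta)=\sup_b\ \inf_{u\in F_b}\ \sup_a\ \delta J(u),$$

with $a$ and $b$ of size $\eta$.

Thus $R$ is the worst-case loss of an ideal scheme that knows the plant constraints everywhere but does not know $a$. By Lemma 3, $R\le E$ for $C^2$ data.

We compare $R$ with the following quantity, which involves only the model:

$$\Omega(\eta)=\sup\big\{\eta|u-v|-J(u)-J(v)+2\varphi(\varepsilon):\ \|\varepsilon\|_\infty\le\eta,\ u,v\in F_\varepsilon\big\}.\tag{4}$$

It is nonnegative and nondecreasing, and it is large when a shifted model has two distant inputs that are both nearly optimal. Two-point moduli of this kind are used in estimation (Donoho and Liu [1991]) and in stochastic convex optimization (Zhu et al. [2016]).

Write $\Delta_\varepsilon=P_\varepsilon-\varphi(\varepsilon)\ge0$. Applying Lemma 1 to $u$ and $v$ yields

$$\tau|u-v|\le\Omega(\tau)+\Delta_\varepsilon(u)+\Delta_\varepsilon(v)\tag{5}$$

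for all $u,v\in U$ and $\|\varepsilon\|_\infty\le\tau\le\eta_0$.

*Theorem 6.* Let $0\le\tau\le\eta\le\eta_0$, let $b$ have size $\eta$, let $a$ be $(\eta-\tau)$-Lipschitz, and put $f=P_b+a$. Then

$$2R(\eta)\ge\tau|u-v|-f(u)-f(v)+2\min_Uf\qquad\forall u,v\in U.\tag{6}$$

In particular, $\Omega(\eta)\le2R(\eta)$. Furthermore, $R(\eta)=O(\eta^2)$ implies quadratic growth.

Proof: Choose a unit vector $e$ with $e^T(u-v)=|u-v|$. The two plants with constraint mismatch $b$ and cost mismatch $a(z)\mp\tau e^Tz$ have size $\eta$. Their optimal costs are at most $f(u)-\tau e^Tu$ and $f(v)+\tau e^Tv$, respectively. At any $z\in F_b$, their costs add up to $2f(z)\ge2\min f$. The two losses at $z$ therefore add up to at least the right side of (6).

Taking $a=0$, $b\equiv\varepsilon$ and $\tau=\eta$ gives $\Omega\le2R$. If $R=O(\eta^2)$, then (4) with $\varepsilon=0$ and $v=0$ gives $J(u)\ge\eta|u|-C\eta^2$ for all $u\in F_0$ and all small $\eta$. Choose $\eta=c|u|$ with $c$ small. $\square$

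## 3. OPTIMALITY LOSS WHEN THE CONSTRAINTS ARE MEASURED

### 3.1 Smallest Achievable Optimality Loss

Start from $u_0=0$. At step $k$, measure the constraints to obtain $\varepsilon_k=b(u_k)$, and choose any global solution

$$u_{k+1}\in\arg\min_{u\in U}\big\{J(u):\ G_i(u)+\varepsilon_{k,i}+\eta|u-u_k|\le0\ \ \forall i\big\}.\tag{7}$$

This is constraint adaptation (Chachuat et al. [2008]) with a Lipschitz back-off of the kind used by Bunin et al. [2013]. It needs the bound $\eta$, but no multipliers or active sets. The input $u_N$ is available after $N$ experiments.

*Theorem 7.* For every plant of size $\eta$ and every $N\ge1$, the input $u_N$ is feasible for the plant and

$$\delta J(u_N)\le2\Omega(12\mu\eta)+4^{1-N}\mu\eta.\tag{8}$$

Consequently,

$$\tfrac12\Omega(\eta)\le R(\eta)\le2\Omega(12\mu\eta).\tag{9}$$

If $R(\eta)=O(\eta^q)$ for some $q>1$, then, with $C$ independent of $N$,

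$$\delta J(u_N)\le C\eta^{e_N},\qquad e_N=q-(q-1)(1-1/q)^N.\tag{10}$$

Proof: The correction $\varepsilon_{k,i}+\eta|u-u_k|$ has size $C\eta$, so (7) is solvable by Lemma 1. The correction dominates both $b_i(u)$ and $\varepsilon_{k,i}$. Hence $u_{k+1}\in F_b\cap F_{\varepsilon_k}$.

Put $g_k=\Delta_{\varepsilon_k}(u_k)$. Then $g_0\le2\mu\eta$, and $g_k=J(u_k)-\varphi(\varepsilon_k)$ for $k\ge1$. Let $v_k$ minimize $J$ on $F_{\varepsilon_k}$. Evaluating the penalty function of (7) at $v_k$ gives

$$h_k:=\Delta_{\varepsilon_k}(u_{k+1})\le\mu\eta|v_k-u_k|.$$

By the Lipschitz properties of $\varphi$ and $b$,

$$g_{k+1}\le h_k+\mu\eta|u_{k+1}-u_k|\le\mu\eta\big(|v_k-u_k|+|u_{k+1}-u_k|\big).\tag{11}$$

Let $\mu\eta\le\tau\le\eta_0$. From (5), $\tau|v_k-u_k|\le\Omega(\tau)+g_k$, and so $h_k\le\Omega(\tau)+g_k$. A second use of (5) gives $\tau|u_{k+1}-u_k|\le2(\Omega(\tau)+g_k)$. Therefore

$$g_{k+1}\le\frac{3\mu\eta}{\tau}\big(g_k+\Omega(\tau)\big).\tag{12}$$

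Next, feasibility of $\tilde u$ gives $J(\tilde u)\ge P_{\varepsilon_N}(\tilde u)-\mu\eta|\tilde u-u_N|$. With (5), this yields

$$\begin{aligned}
\delta J(u_N)&\le g_N-\Delta_{\varepsilon_N}(\tilde u)+(\mu+1)\eta|\tilde u-u_N|\\
&\le2g_N+\Omega((\mu+1)\eta).
\end{aligned}\tag{13}$$

Taking $\tau=12\mu\eta$ in (12) gives $g_N\le4^{-N}g_0+\Omega(12\mu\eta)/3$, which proves (8). Since $u_N$ depends on the plant only through $b$, letting $N\to\infty$ proves the upper bound in (9). The lower bound is in Theorem 6.

Finally, suppose $R=O(\eta^q)$, so that $\Omega(\tau)\le C\tau^q$. The exponents satisfy $e_0=1$, $e_{k+1}=1+(1-1/q)e_k$ and $1\le e_k<q$. Taking $\tau=12\mu\eta^{e_k/q}$ in (12) gives

$$g_{k+1}\le\tfrac14\eta^{1-e_k/q}\big(g_k+C_1\eta^{e_k}\big),$$

with $C_1$ independent of $k$. By induction, $g_k\le\max(2\mu,C_1)\eta^{e_k}$. Now (13) proves (10). $\square$

**Remark:** The scheme does not use $q$. By (10), it reaches $O(\eta^q)$ after $O(\log\log(1/\eta))$ experiments. If $\mathcal S^*$ contains two points, then (4) and (9) give $R\asymp\eta$.

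### 3.2 Optimality Loss with Independent Active Constraints

LICQ and uniqueness do not by themselves give a quadratic loss. Consider minimizing $y+x^4-4\eta x$ subject to $y\ge0$. The unique optimum is $(x,y)=(\eta^{1/3},0)$. Every input with $y=0$ and $x=O(\eta)$ loses $3\eta^{4/3}+O(\eta^2)$.

What LICQ does guarantee is that constraint measurements cannot be put to essentially better use.

*Theorem 8.* Let the data be $C^2$ and let LICQ holds at $u^*$. Without any uniqueness or growth assumption,

$$R(\eta)\le E(\eta)\le2R(C\eta)+C\eta^2.$$

Moreover, $E(\eta)=O(\eta^2)$ if and only if quadratic growth holds.

Proof: Suppose first that $\mathcal S^*$ has two points. Then (2) gives $E=O(\eta)$, while $R\ge c\eta$ and quadratic growth fails. Both claims follow.

Now let $\mathcal S^*=\{0\}$. By Lemma 1, $0$ is the only minimizer of $P_0$. Hence (2) implies that $\tilde u\to0$ uniformly as $\eta\to0$. By LICQ and the inverse function theorem, there is $u'$ with

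$$|u'-\tilde u|\le C\eta,\qquad G_i(u')=G_i(\tilde u)+b_i(\tilde u)\quad\forall i\in\mathcal A^*.$$

This point lies in $F_0$. For the unique multiplier $\lambda$ and any enforcing input $\hat u$,

$$\begin{aligned}
J(\hat u)&=L(\hat u,\lambda)+\lambda^Tb(\hat u),\\
J(\tilde u)&=J(u')+L(\tilde u,\lambda)-L(u',\lambda)+\lambda^Tb(\tilde u).
\end{aligned}$$

Since $L(\cdot,\lambda)$ and its gradient vanish at $0$, subtraction gives

$$\delta J(\hat u)\le C\eta|u'|-J(u')+C\eta^2.$$

The right side is at most $\Omega(C\eta)+C\eta^2$, and it is $O(\eta^2)$ under quadratic growth. Theorem 6 and $R\le E$ give the remaining assertions. $\square$

### 3.3 Optimality Loss with Possibly Dependent Active Constraints

By Theorem 6, no scheme based on constraint measurements guarantees $O(\eta^2)$ without quadratic growth. The next result describes what happens when quadratic growth holds.

*Theorem 9.* Let the data be $C^3$, let quadratic growth hold, and let $K\ne\{0\}$. Then the losses have the following exact orders.

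| Curvature index | Enforcement loss $E(\eta)$ | Smallest achievable loss $R(\eta)$ |
|---|---|---|
| $\sigma>0$ | $\eta^2$ | $\eta^2$ |
| $\sigma=0$ | $\eta^{3/2}$ | $\eta^{3/2}$ |
| $\sigma<0$, with strict complementarity | $\eta$ | $\eta^{3/2}$ |
| $\sigma<0$, without strict complementarity | $\eta$ | $\eta^q$ |

Here $q\in[3/2,2]$ is rational and depends only on the second-order Taylor polynomials of $J$ and $G$ at $u^*$. In the first three rows, scheme (7) reaches the order of $R$ after one experiment.

Proof:

*Step 1: Upper bounds.* Let $\hat u$ be enforcing for $\lambda$. Then $J(\hat u)=L(\hat u,\lambda)+\lambda^Tb(\hat u)$, while feasibility gives $J(\tilde u)\ge L(\tilde u,\lambda)+\lambda^Tb(\tilde u)$. Since $\Lambda$ is bounded, Lemma 4 yields

$$\begin{aligned}
0\le\delta J(\hat u)&\le L(\hat u,\lambda)-L(\tilde u,\lambda)+C\eta|\hat u-\tilde u|\\
&\le C\eta^2+C\eta|d|-\tfrac12\sigma|d|^2,
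\end{aligned}\tag{14}$$

with $|d|\le C\sqrt\eta$. Thus $E$ is $O(\eta^2)$ for $\sigma>0$, $O(\eta^{3/2})$ for $\sigma=0$, and $O(\eta)$ for $\sigma<0$.

In (4), only triples $(\varepsilon,u,v)$ of nonnegative value matter. For these, $J(u)$ and $J(v)$ are at most $\varphi(\varepsilon)+\eta\operatorname{diam}U$. Hence $P_0(u),P_0(v)\le C\eta$, and Lemma 4 gives

$$|u|,\ |v|\le C\sqrt\eta.\tag{15}$$

So $\Omega$ and, by (9), $R$ are $O(\eta^{3/2})$ in all cases.

*Step 2: One experiment.* By (11) and (13),

$$\delta J(u_1)\le2\mu\eta(|v_0|+|u_1|)+\Omega(C\eta).$$

Both $v_0$ and $u_1$ are optima of plants of size $C\eta$. They are therefore $O(\sqrt\eta)$, and $\delta J(u_1)=O(\eta^{3/2})$. If $\sigma>0$, then (14) and Lemma 3 show that all plant optima are $O(\eta)$. In that case $\Omega\le2E=O(\eta^2)$ as well, so $\delta J(u_1)=O(\eta^2)$.

*Step 3: A family of shifts.* Let $(\lambda,\bar d)$ attain $\sigma$. The quantity minimized is affine in $\lambda$, so $\lambda$ can be taken to be a vertex of $\Lambda$. The gradients $\nabla G_i(0)$, $i\in\mathcal I(\lambda)$, are then independent. Choose $\bar w$ with

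$$\nabla G_i(0)\bar w+\tfrac12\bar d^T\nabla^2G_i(0)\bar d=0\qquad\forall i\in\mathcal I(\lambda),$$

and put $z(s)=s\bar d+s^2\bar w$ for small $s>0$. Then $G_i(z(s))=O(s^3)$ for $i\in\mathcal I(\lambda)$, and $G_i(z(s))\le C_1s^2$ for all other $i$.

Define the shift $\varepsilon$ by $\varepsilon_i=0$ on $\mathcal I(\lambda)$ and $\varepsilon_i=-C_1s^2$ elsewhere. Since $J=L-\lambda^TG$,

$$P_\varepsilon(0)=0,\qquad P_\varepsilon(z(s))\le\tfrac12\sigma s^2+Cs^3,\qquad J\ge L(\cdot,\lambda)\ \text{ on }F_\varepsilon.\tag{16}$$

Whenever $C_1s^2\le\eta$, Theorem 6 gives

$$2R(\eta)\ge\tfrac12\eta s-P_\varepsilon(z(s))+2\varphi(\varepsilon).\tag{17}$$

In what follows, $\kappa>0$ is a sufficiently small constant.

*Step 4: Lower bounds.* In all cases $\varphi(\varepsilon)\ge-Cs^2$. With $s=\kappa\eta$, (16) and (17) give $R\ge c\eta^2$.

If $\sigma=0$, apply (3) to the plant $(0,\varepsilon)$, whose size is $C_1s^2$. Together with (16), this gives $\varphi(\varepsilon)\ge-Cs^3$. Hence $2R(\eta)\ge\eta s/2-Cs^3$, and $s=\kappa\sqrt\eta$ gives $R\ge c\eta^{3/2}$. Since $R\le E$, the first two rows are proved.

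If $\sigma<0$, take $s=\kappa\sqrt\eta$. By (16), $\varphi(\varepsilon)\le\sigma s^2/4$, whereas every $\hat u\in F_\varepsilon$ with $|\hat u|\le M\eta$ has $J(\hat u)\ge-C\eta^2$. Thus $E\ge c\eta$.

*Step 5: Reflection.* Let $\sigma<0$ and let strict complementarity hold. Then $\nabla J(0)$ and all $\nabla G_i(0)$, $i\in\mathcal A^*$, vanish on $K$. By Lemma 4, an optimum of the plant $(0,\varepsilon)$ has the form $\tilde u=d+w$, with $d\in K$, $|d|\le Cs$ and $|w|\le Cs^2$. From (16),

$$-C|\tilde u|^2\le J(\tilde u)\le\sigma s^2/4,$$

so $|d|\ge cs$.

Put $v=-d+w$. Taylor expansion shows that $J$ and the $G_i$, $i\in\mathcal A^*$, differ by $O(s^3)$ between $v$ and $\tilde u$. The other constraints are inactive at $v$. Thus $\Delta_\varepsilon(v)\le Cs^3$, and Theorem 6 gives $2R(\eta)\ge2c\eta s-Cs^3$. Taking $s=\kappa\sqrt\eta$ proves the third row.

*Step 6: Reduction to the second-order model.* Replace $J$ and $G$ by their second-order Taylor polynomials at $0$, and $U$ by a small closed ball around $0$. This changes $P_0$ by $O(|u|^3)$. By Lemma 4, the new model also satisfies (A) and quadratic growth.

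Label the two models $1$ and $2$, in either order, and use a common $\mu$. Let $(\varepsilon,u,v)$ have nonnegative value in the definition of $\Omega_2(\eta)$. By (15), $u$ and $v$ lie in the closed ball $B$ of radius $\rho\sqrt\eta$ around $0$, where $\rho$ is a large fixed number. Let $\pi$ be the projection onto $B$, and define a plant for model $1$ by

$$a=(J_2-J_1)\circ\pi,\qquad b=\varepsilon+(G_2-G_1)\circ\pi.$$

Here the subscripts label the models. On $B$, the differences between the models are $O(\eta^{3/2})$ and their gradients are $O(\eta)$. So this plant has size $C\eta$, with $|a|\le\eta$ and $|b_i|\le2\eta$.

The function $f=P_{1,b}+a$ equals $P_{2,\varepsilon}$ on $B$. Outside $B$, for $\rho$ large enough,

$$f\ge c\rho^2\eta-(2\mu+1)\eta\ge\mu\eta\ge\varphi_2(\varepsilon).$$

Hence $\min f\ge\varphi_2(\varepsilon)$. Apply Theorem 6 with size $(C+1)\eta$ and $\tau=\eta$, and then (9). This gives

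$$\Omega_2(\eta)\le2R_1((C+1)\eta)\le4\Omega_1(C'\eta).\tag{18}$$

The same holds with the labels exchanged.

For the Taylor model, $\Omega$ is a semialgebraic function of $\eta$ by the Tarski-Seidenberg theorem. It is positive by (18) and Step 4. A positive semialgebraic function is asymptotic at $0^+$ to $c\eta^q$ for some rational $q$ (Bochnak et al. [1998]). By (18) and (9), $R\asymp\eta^q$ for the original model. Steps 1 and 4 give $3/2\le q\le2$. $\square$

**Remark:** Estimate (14) also holds when $K=\{0\}$, with $d=0$. Together with Theorem 6, this gives an exact condition for the quadratic loss. For $C^3$ data under (A),

$$E(\eta)=O(\eta^2)\iff\text{quadratic growth holds and }\sigma>0.$$

### 3.4 Optimality Loss with a Limited Number of Experiments

The exponents in (10) are sharp for $q=2,\frac32,\frac43,\dots$ The proof uses a resisting oracle in the sense of Nemirovski and Yudin [1983].

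*Theorem 10.* Let $p\ge2$ and $N\ge1$ be integers, and let $q=p/(p-1)$. There is a polynomial problem satisfying (A), with $R(\eta)\asymp\eta^q$, that has the following property. Let a deterministic scheme measure the constraints at $N$ adaptively chosen points of $U$ and return an input that is guaranteed to be feasible. Then it loses at least $c\eta^{e_N}$ on some plant of size $\eta$ with $a=0$ and affine $b$.

Proof: With $m=N^2+1$ and $U=[-1,1]^{2m}$, consider

$$\min\ \sum_{i=1}^m y_i\quad\text{s.t.}\quad y_i\ge x_i^p,\quad y_i\ge-x_i^p,\quad x_i\ge0.\tag{19}$$

The origin is the only solution, and the direction $(1,\dots,1)$ verifies MFCQ.

*Step 1: Order of $R$.* A shift of size $\eta$ turns the constraints into $y_i\ge|x_i^p-w_i|+r_i$ and $x_i\ge z_i$, with $|w_i|,|r_i|,|z_i|\le\eta$. Put $\bar x_i=\max(z_i,(w_i^+)^{1/p})$. For $x_i\ge z_i$,

$$|x_i^p-w_i|-|\bar x_i^p-w_i|\ge|x_i^+-\bar x_i|^p-\eta^p.$$

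Let $\bar y$ be the smallest feasible $y$ for $\bar x$. A feasible point of cost $\varphi(\varepsilon)+D$ then lies within $C(D^{1/p}+\eta)$ of $(\bar x,\bar y)$. Hence

$$\Omega(\eta)\le2\sup_{D\ge0}\{C\eta(D^{1/p}+\eta)-D\}=O(\eta^q).$$

Conversely, take $\varepsilon=0$ and compare the origin with the point whose only nonzero entries are $x_1=s$ and $y_1=s^p$. This gives $\Omega(\eta)\ge\max_{0\le s\le1}(\eta s-s^p)=c\eta^q$. By (9), $R\asymp\eta^q$. This step is valid for every $m\ge1$.

*Step 2: Two indistinguishable plants.* Split $x$ into blocks $x^1,\dots,x^N\in\mathbb R^N$ and the scalar $x_m$. Define

$$\delta_0=1,\qquad\delta_j^p=\frac{\eta\,\delta_{j-1}}{4\sqrt N},\qquad j=1,\dots,N+1.$$

Since $1-1/q=1/p$, we have $\delta_j^p\asymp\eta^{e_{j-1}}$. Put $\psi_0\equiv1$.

Suppose the scheme has chosen its $j$th measurement point. The $j$th blocks of its first $j$ points lie in an affine hyperplane of $\mathbb R^N$. Write this hyperplane as $\{\ell_j=0\}$, with $\ell_j$ affine and $|\nabla\ell_j|=1$. Choose a vertex $\zeta^j\in\{0,\delta_j\}^N$ with $|\ell_j(\zeta^j)|\ge\delta_j/2$, and put

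$$\psi_j(x)=\ell_j(x^j)/\ell_j(\zeta^j).$$

The plant keeps the constraints $x\ge0$. Its other constraints are

$$\begin{aligned}
y_i^j&\ge\pm\big((x_i^j)^p-(\zeta_i^j)^p\,\psi_{j-1}(x)\big),\qquad i,j=1,\dots,N,\\
y_m&\ge\pm\big(x_m^p-\omega\,\delta_{N+1}^p\,\psi_N(x)\big),
\end{aligned}$$

with $\omega\in\{0,1\}$. Each $\psi_k$ with $k\ge j$ vanishes at the $j$th measurement point. The $j$th answer is therefore fixed by the choices already made, and it does not depend on $\omega$.

By the choice of the $\delta_j$, both plants have size $\eta$. Both have optimal cost zero, attained at $x^j=\zeta^j$, $x_m=\omega\delta_{N+1}$, $y=0$.

*Step 3: Loss.* The returned point $(x,y)$ must be feasible for both plants. Suppose its cost is at most $\delta_{N+1}^p/3$. This is $o(\delta_j^p)$ for every $j\le N$, and all $y_i$ are nonnegative.

If $\psi_{j-1}(x)=1+o(1)$, then the constraints of block $j$ and $x\ge0$ give $x^j=\zeta^j+o(\delta_j)$, and so $\psi_j(x)=1+o(1)$. By induction, $\psi_N(x)=1+o(1)$, uniformly over all schemes.

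The constraints on $y_m$ for $\omega=0$ and $\omega=1$ now give $2y_m\ge\delta_{N+1}^p(1+o(1))$, a contradiction. The loss thus exceeds $\delta_{N+1}^p/3\asymp\eta^{e_N}$. $\square$

## 4. ILLUSTRATIVE EXAMPLES

### 4.1 Strict Complementarity

For $\gamma<1$ and $U=[-1,1]^2$, consider

$$\min\ y\quad\text{s.t.}\quad y\ge x^2,\quad y\ge\gamma x^2.\tag{20}$$

MFCQ, quadratic growth and strict complementarity hold. The cone $K$ is the $x$-axis, and $\sigma=2\gamma$. The values $\gamma=\frac12,0,-1$ therefore realize the first three rows of Theorem 9.

The case $\gamma=-1$ is essentially the example of Gauvin and Tolle [1977]. Consider the two plants with constraints $y\ge|x^2-\eta|$ and costs $y\pm\eta x$. Their optima are $(\mp\sqrt\eta,0)$, with cost $-\eta^{3/2}$. Enforcing inputs lose $\eta+o(\eta)$.

At any feasible point, the two losses add up to $2y+2\eta^{3/2}$. Both constraints are active at both optima. Even a scheme that is told the optimal active set therefore loses at least $\eta^{3/2}$ on one of the plants.

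### 4.2 Marginally Active Constraints

Add the marginally active constraint $x\ge0$ to (20) with $\gamma=-1$. This gives (19) with $p=2$ and $m=1$. The index remains $\sigma=-2$, so $E\asymp\eta$, but $R$ improves from order $\eta^{3/2}$ to order $\eta^2$.

An intermediate order occurs as well. With $h(x)=(x_1^2,\ x_2^2,\ x_3^2-x_1x_2)$ and $U=[-1,1]^6$, consider

$$\min\ y_1+y_2+y_3\quad\text{s.t.}\quad y_i\ge\pm h_i(x),\quad x_i\ge0,\quad i=1,2,3.$$

Assumption (A) holds, and so does quadratic growth, since $\sum_i|h_i(x)|\ge|x|^2/2$. We show that $R\asymp\eta^{5/3}$.

For the lower bound, shift $h_1$ to $h_1-\eta$. With $y$ minimal, the points $x=(\sqrt\eta,0,0)$ and $x=(\sqrt\eta,t^2/\sqrt\eta,t)$ have costs $0$ and $t^4/\eta$. Taking $t=\eta^{2/3}/2$ gives $\Omega(\eta)\ge\eta t-t^4/\eta=\frac7{16}\eta^{5/3}$.

For the upper bound, a general shift gives $y_i\ge|h_i-w_i|+r_i$ and $x_i\ge z_i$, with $|w_i|,|r_i|,|z_i|\le\eta$. Write $x'=(x_1,x_2)$. Then

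$$\begin{aligned}
\sum_i|h_i-w_i|&=f(x')+\big|x_3^2-(x_1x_2+w_3)^+\big|,\\
f(x')&=|x_1^2-w_1|+|x_2^2-w_2|+(-x_1x_2-w_3)^+.
\end{aligned}\tag{21}$$

For $i=1,2$, let $l_i=\max(z_i,\sqrt{w_i})$ if $w_i>0$, and $l_i=z_i$ otherwise. On the quadrant $x'\ge l$, $f$ is the maximum of two quadratics whose Hessians dominate the identity. It is thus strongly convex there. Its minimizer $\bar x'$ on the quadrant satisfies $|\bar x'|\le C\sqrt\eta$, because $f(l)\le C\eta$ and $f\ge|x'|^2-2\eta$.

Raising a feasible coordinate $x_i=l_i-t$ to $l_i$ lowers $|x_i^2-w_i|$ by at least $t^2-2\eta t$. It raises the last term of $f$ by at most $\eta t$. Hence, for all feasible $x'$,

$$f(x')\ge f(\bar x')+c|x'-\bar x'|^2-C\eta^2.$$

Put $\bar x_3=\max\big(z_3,\sqrt{(\bar x_1\bar x_2+w_3)^+}\big)$. At $\bar x$, the last term in the first line of (21) is then at most $\eta^2$. Let $\bar y$ be the smallest feasible $y$ for $\bar x$.

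For a feasible $(x,y)$, put $D=\sum_iy_i-\varphi(\varepsilon)+\eta^2$. Comparison with $(\bar x,\bar y)$ shows that the slack in each $y_i$ is at most $CD$, and that

$$|x'-\bar x'|\le C\sqrt D,\qquad|x_3^2-\bar x_3^2|\le C\big(D+\sqrt{\eta D}\big).$$

Since $x_3\ge-\eta$, the point lies within $C(\sqrt D+(\eta D)^{1/4})$ of $(\bar x,\bar y)$. Therefore

$$\Omega(\eta)\le2\sup_{D\ge0}\big\{C\eta\big(\sqrt D+(\eta D)^{1/4}\big)-D+\eta^2\big\}=O(\eta^{5/3}),$$

and (9) completes the argument.

## 5. CONCLUSIONS

Enforcing the nominal strict active set has been compared with the best possible use of constraint measurements. For $C^2$ problems with independent active constraints, it is best possible up to $O(\eta^2)$ and constant rescalings, whether or not the optima are unique.

For $C^3$ problems with MFCQ, quadratic growth and a nonzero critical cone, the sign of $\sigma$ decides the matter, and this sign is available off-line. If $\sigma\ge0$, enforcement has the best order. If $\sigma<0$, it incurs a first-order loss, which a single step of (7) reduces to $O(\eta^{3/2})$.

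The lower bounds are worst-case statements. A particular parametric family may allow a smaller loss, and so may measurements of the plant cost. Scheme (7) also requires a bound on the mismatch and global solutions of its subproblems. It remains open which exponents other than $3/2$, $5/3$ and $2$ can occur in Theorem 9.

## Appendix A. PROOF OF LEMMAS

Proof of Lemma 1: Write $\nu_b(u)=\max_i(G_i(u)+b_i(u))^+$. For $\bar u\in\mathcal S^*$, MFCQ gives a vector $d$ and a ball in $U$ around $\bar u$ on which $\nabla G_i\,d\le-2$ for the constraints active at $\bar u$. We may assume that the other constraints are uniformly negative on this ball.

Take $\eta_0\le1$ small, with $\eta_0|d|\le1$. For $u$ in a smaller ball, the point $u'=u+\nu_b(u)d$ stays in the first ball. It lies in $F_b$, because each constraint active at $\bar u$ satisfies

$$(G_i+b_i)(u')\le\nu_b(u)-2\nu_b(u)+\nu_b(u)=0.$$

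By compactness, $\mathcal S^*$ has an open neighborhood $V$ in which every $u$ has some $u'\in F_b$ with $|u'-u|\le C\nu_b(u)$. This proves the claim on $V$ for large $\mu$.

On the compact set $U\setminus V$, the function $\max(J,\nu_0/2)$ is positive, and hence at least some $\delta>0$. For $\eta_0\le\delta$ and $\mu$ large, it follows that $P_b\ge\delta$ there. For such $u$, let $u'$ be the feasible point obtained from $0\in V$. Then

$$J(u')+\eta_0|u'-u|\le C\eta_0\le\delta$$

if $\eta_0$ is small enough. $\square$

Proof of Lemma 3: If $\mathcal A^*$ is empty, take $\hat u=0$. Otherwise let $A=\nabla G_{\mathcal A^*}(0)$, and consider the linear program

$$\min_d\ \nabla J(0)d\quad\text{s.t.}\quad Ad+r\le0.$$

It is feasible for every $r$ by MFCQ, and its dual feasible set is $\Lambda$. It is therefore solvable, and each solution is complementary to some $\lambda\in\Lambda$.

The solution set of a solvable linear program is Lipschitz in the right-hand side with respect to the Hausdorff distance (Mangasarian and Shiau [1987]). Here it contains $0$ when $r=0$. So the least-norm solution $d(r)$ is continuous and satisfies $|d(r)|\le C_0\|r\|_\infty$. For small $\eta$, the continuous map

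$$u\mapsto d\big(G_{\mathcal A^*}(u)+b_{\mathcal A^*}(u)-Au\big)$$

thus sends the ball $|u|\le2C_0\eta$ into itself.

Brouwer's theorem gives a fixed point $\hat u$. At this point, $A\hat u+r=(G+b)_{\mathcal A^*}(\hat u)$. This vector is nonpositive and vanishes on some $\mathcal I(\lambda)$. The other constraints are inactive, so $M_0=2C_0$ suffices. $\square$

Proof of Lemma 4: Lemma 1 with $b=0$, quadratic growth and the boundedness of $U$ give

$$P_0(u)\ge c|u'|^2+\eta_0|u-u'|\ge c'|u|^2.$$

By (2), $|\tilde u|\le C\sqrt\eta$. Since $J(\tilde u)\le C\eta$ and $G_i(\tilde u)\le\eta$, Taylor expansion gives $\nabla J(0)\tilde u\le C\eta$ and $\nabla G_i(0)\tilde u\le C\eta$ for $i\in\mathcal A^*$.

The distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities (Hoffman [1952]). Hence $\tilde u=d+w$ with $d\in K$ and $|w|\le C\eta$, and so $|d|\le C\sqrt\eta$.

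Uniformly in $\lambda\in\Lambda$,

$$L(\tilde u,\lambda)=\tfrac12\tilde u^T\nabla^2_{uu}L(0,\lambda)\tilde u+O(|\tilde u|^3).$$

Substituting $\tilde u=d+w$ and using $|\tilde u|^3\le C\eta(|d|+\eta)$ proves (3). $\square$
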